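\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mult}{\mathrm{MULT}}
\newcommand{\Test}{\mathrm{TEST}}

\begin{document}
\title{On the complexity of computing multipliers at a known minimizer\\
of a mathematical program with complementarity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weak constraint qualifications, minimizers of mathematical programs with
complementarity constraints (MPCC) have M-stationary, and hence C-stationary,
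multipliers. We ask how hard it is to compute them exactly from rational data
when the minimizer is already known. We prove that this is at least as hard as
the linear complementarity problem with a P-matrix (P-LCP), for which no
polynomial algorithm is known. So is the task of telling a unique global
minimizer from a point that is not even C-stationary. Thus, unless P-LCP is
polynomially solvable, no necessary optimality condition that implies
C-stationarity can be checked in polynomial time. This holds already for linear
data under MPCC-MFCQ. For linear programs with one nonnegative design variable
and a P-matrix lower level, both tasks are equivalent to P-LCP. The proof rests
on the PCP theorem. We also classify the sign rules for biactive multipliers that
lie between S- and C-stationarity and are finite unions of rational polyhedral
cones. If such a rule is implied by M-stationarity, computing its multipliers is
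in CLS. For every other rule, except S-stationarity itself, it is PPAD-complete.
Unless PPAD is contained in PLS, M-stationarity is therefore the strongest of
these rules whose multipliers can always be found by local search.
\end{abstract}

\noindent{\bf MSC-classification: 90C33, 90C46, 90C60}

\section{Introduction}\label{sec:intro}

This paper deals with the optimality conditions for
\[
\mbox{MPCC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
where
\[
M=\left\{x\in\R^n\,\left\vert\,
\begin{array}{l}
g_i(x)\ge 0,\ i=1,\ldots,m,\\
F_{1,j}(x)\cdot F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\ldots,\kappa
\end{array}\right.\right\}
\]
and all defining functions are continuously differentiable. The usual
stationarity notions share one multiplier equation. They differ in the signs
that they allow for the two multipliers of a biactive pair, that is, of a pair
with $F_{1,j}=F_{2,j}=0$. Under the tailored linear independence constraint
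qualification (MPCC-LICQ), minimizers are S-stationary and their multipliers
solve a linear system, see \citet{scheel}. Without MPCC-LICQ, S-stationarity may
fail. The central result of the theory says that minimizers remain M-stationary,
and thus C-stationary, under very weak assumptions, which include the case of
linear constraints, see \citet{ye} and \citet{flegel}.

Regularization methods are ranked by the rule that their limit points satisfy.
The method of \citet{scholtes} reaches C-stationarity and that of \citet{kanzow}
reaches M-stationarity. For both, the tailored Mangasarian-Fromovitz constraint
qualification (MPCC-MFCQ) suffices, see \citet{hoheisel}. Recently,
\citet{laemmel} proposed the disjunctive regularization
\[
\mbox{D}(t):\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad
\begin{array}[t]{l}
g(x)\ge0,\quad F_1(x)\ge0,\quad F_2(x)\ge0,\\
\max\{t-F_{1,j}(x),\,t-F_{2,j}(x)\}\ge0,\quad j=1,\ldots,\kappa,
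\end{array}
\]
with $t>0$. Under MPCC-LICQ, they obtain C- and M-stationary multipliers of MPCC
as limits of multipliers of $\mbox{D}(t)$. They also observe that different
functional descriptions of the same regularized set impose different conditions
on the multipliers.

For linear data, the multipliers of $\mbox{D}(t)$ already satisfy the multiplier
equation of MPCC. The regularization is then a device for computing multipliers,
and it is a nonconvex problem even if the limit point is known beforehand. Two
questions arise. Is such an effort needed, or can the multipliers of a known
minimizer be computed efficiently? And could another regularization deliver a
sharper sign rule than M-stationarity? We obtain the following answers. They
concern rational data, exact solutions, and polynomial-time reductions.

\begin{itemize}
\item[(1)] {\it Knowing that a point is optimal does not help.} Computing C- or
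M-stationary multipliers at a global minimizer is equivalent to the task of
finding, at an arbitrary feasible point, either such multipliers or a linearized
descent direction (Theorem~\ref{thm:promise}).

\item[(2)] {\it C-stationarity is as hard as P-LCP.} The linear complementarity
problem with a P-matrix reduces to computing C-stationary multipliers at a unique
global minimizer. It also reduces to telling such a minimizer from a point that
is not C-stationary. For one nonnegative design variable and a linear lower level
with a P-matrix, these tasks are equivalent to P-LCP (Theorem~\ref{thm:plcp}).
Hence, a polynomially checkable necessary optimality condition that implies
C-stationarity would yield a polynomial algorithm for P-LCP. This is so even if
the condition is only asked to work for linear data under MPCC-MFCQ
(Corollary~\ref{cor:nocondition}).

\item[(3)] {\it M-stationarity is the limit of local search.} Consider a sign
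rule between S- and C-stationarity that is a finite union of rational polyhedral
cones and differs from the S-rule. If M-stationarity implies it, then computing
its multipliers is in $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$. Otherwise,
this task is PPAD-complete (Theorem~\ref{thm:dichotomy}).
\end{itemize}

By (3), the tasks in (2) are not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. We
do not determine the exact complexity of C- and M-stationary multipliers for
general MPCCs. It lies between P-LCP and CLS.

The main obstacle to (1) and (2) is the following. Complementarity constraints
can simulate any Boolean circuit, but the multipliers at a biactive point ignore
the true states of the gates. Each gate may be replaced by an arbitrary mixture
of its two linear pieces, independently of all other gates. We therefore need a
verifier that stays sound when all of its gates are faulty in this sense.
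Proposition~\ref{prop:filter} builds one from the PCP theorem. A by-product is
that no polynomially recognizable class of matrices lies between the P-matrices
and the Q-matrices, unless P-LCP is polynomially solvable
(Corollary~\ref{cor:PQ}).

Section~\ref{sec:prelim} collects what we need on MPCC and on complexity.
Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:lit} relates them to earlier work.

We write $\one$ for the vector of ones, $\R_+$ and $\R_-$ for the closed
half-lines, and $0\le u\perp v\ge0$ for $u\ge0$, $v\ge0$, $u^Tv=0$. The size of a
rational object is its binary encoding length.

\section{Preliminaries}\label{sec:prelim}

\subsection{Preliminaries on MPCC}

Stationarity of $\bar x\in M$ depends only on the linearization at $\bar x$. To
form it, replace the functions by their differentials, omit the inactive
inequalities, and write the vanishing member of each non-biactive pair as two
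opposite inequalities. We call the resulting kind of problem an LPCC. Thus, an
\emph{LPCC} is an MPCC in which $f$, $g_i$, $F_{1,j}$, $F_{2,j}$ are linear forms,
and the point under study is the origin. We assume rational coefficients and
$\kappa\ge1$.

A \emph{descent direction} of an LPCC is a vector $x\in M$ with $f(x)<0$. Since
$M$ is a cone, the origin is a local minimizer if and only if it is a global one,
and if and only if there is no descent direction. For a linearization, this
property is known as B-stationarity of $\bar x$. An LPCC satisfies
\emph{MPCC-MFCQ} if the $2\kappa$ forms $F_{1,j},F_{2,j}$ are linearly independent
and some $\xi$ has $F_1(\xi)=F_2(\xi)=0$ and $g(\xi)>0$.

\begin{definition}[Sign rules and multipliers]
Put
\[
\cR_S=\R^2_+,\qquad
\cR_M=\R^2_+\cup\{(a,b)\mid ab=0\},\qquad
\cR_C=\R^2_+\cup\R^2_-.
\]
A \emph{sign rule} is a finite union $\cR$ of rational polyhedral cones with
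$\cR_S\subset\cR\subset\cR_C$. A \emph{multiplier} of an LPCC is a vector
$(\mu,\varrho)$ with $\mu\ge0$ for which the identity of linear forms
\begin{equation}\label{eq:mult}
f=\sum_{i=1}^m\mu_ig_i+\sum_{j=1}^\kappa
\left(\varrho_{1,j}F_{1,j}+\varrho_{2,j}F_{2,j}\right)
\end{equation}
holds. It is an \emph{$\cR$-multiplier} if $(\varrho_{1,j},\varrho_{2,j})\in\cR$
for all $j$.
\end{definition}

For the three named rules we speak of S-, M-, and C-multipliers. The origin is
S-, M-, or C-stationary if a multiplier of the respective kind exists. The
$\cR$-multipliers form a finite union of rational polyhedra. Hence, if one exists,
then a rational one of polynomial size exists.

\begin{example}[Failure of S-stationarity]
Consider
\[
\min\ x_3-x_1\quad\mbox{s.\,t.}\quad x_3+x_2-x_1\ge0,\quad x_3\ge0,\quad
0\le x_1\perp x_2\ge0.
\]
The origin is a minimizer and MPCC-MFCQ holds. The pairs $(\varrho_1,\varrho_2)$
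of all multipliers form the segment from $(-1,0)$ to $(0,-1)$. It meets every
sign rule other than $\cR_S$. \qed
\end{example}

For a fixed sign rule $\cR\ne\cR_S$ we study two problems.
\begin{itemize}
\item[] $\Mult(\cR)$: Given an LPCC whose origin is a minimizer, find an
$\cR$-multiplier.
\item[] $\Test(\cR)$: Given any LPCC, find an $\cR$-multiplier or a descent
direction.
\end{itemize}
Both always have a solution, see \citet{harder2} or the proof of
Theorem~\ref{thm:dichotomy}.

The set $M$ is the union of the \emph{branches}
\[
M_\beta=\left\{x\,\left\vert\,g(x)\ge0,\ F_1(x)\ge0,\ F_2(x)\ge0,\
F_{1+\beta_j,j}(x)=0\mbox{ for all }j\right.\right\},\qquad\beta\in\{0,1\}^\kappa.
\]
We call $\beta$ a \emph{descent branch} if $M_\beta$ contains a descent direction.
Farkas' lemma and linear programming give the following.

\begin{lemma}[Branch multipliers]\label{lem:branch}
Given $\beta$, one can compute in polynomial time either a descent direction in
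$M_\beta$ or a multiplier $(\mu^\beta,\varrho^\beta)$ with
\[
\varrho^\beta_{2,j}\ge0\mbox{ if }\beta_j=0,\qquad
\varrho^\beta_{1,j}\ge0\mbox{ if }\beta_j=1.
\]
The two cases exclude each other.
\end{lemma}

So weakly stationary and A-stationary multipliers of a minimizer cost one linear
program. The difficulties begin with C-stationarity.

\subsection{Preliminaries on complexity}

We use the following standard fact several times.

\begin{lemma}[Rounding]\label{lem:round}
There is a polynomial $\omega$ with the following property. Suppose a system of
linear equations and weak inequalities has size at most $L$, and some real vector
violates each row by at most $2^{-\omega(L)}$. Then the system has a solution,
and one can be computed in polynomial time.
\end{lemma}
\begin{proof}
The least possible maximal violation is the value of a linear program. It is
therefore a rational number of polynomial size, see \citet{schrijver}. For
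suitable $\omega$, it is either zero or larger than $2^{-\omega(L)}$.
\end{proof}

A \emph{P-matrix} is a square matrix all of whose principal minors are positive.
Equivalently, every $v\ne0$ has an index $j$ with $v_j(A^Tv)_j>0$. Another
equivalent condition is that
\[
\mbox{LCP}(A,q):\quad 0\le z\perp Az+q\ge0
\]
has exactly one solution for every $q$. For a \emph{Q-matrix}, at least one
solution is required for every $q$. We refer to \citet{cottle}. The problem
\emph{P-LCP} asks for the solution of $\mbox{LCP}(A,q)$ under the promise that $A$
is a P-matrix. Whether it is polynomially solvable is a long-standing open
question. Simple stochastic games reduce to it, see \citet{gaertner}.

A search problem \emph{reduces} to a second one if its instances can be mapped to
instances of the second, and all solutions of the latter can be mapped back, in
polynomial time. A \emph{Turing reduction} may use polynomially many instances.
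The class PLS consists of the problems that reduce to finding a local minimum of
a polynomially computable cost on bit strings, with respect to a polynomially
computable neighborhood. The class PPAD captures Brouwer's fixed point theorem.
It is believed that neither class contains the other. We need four facts.

\begin{itemize}
\item[(F1)] The class CLS equals $\mathrm{PLS}\cap\mathrm{PPAD}$, see
\citet{fearnley1}.
\item[(F2)] Consider a family of self-maps of unit cubes that can be evaluated in
polynomial time and have Lipschitz constants of polynomial size. Given such a map
and a rational $\eta>0$, finding a point that is moved by at most $\eta$ is in
PPAD, see \citet{etessami}.
\item[(F3)] Solving $\mbox{LCP}(A,-\one)$ for a rational matrix with all entries
at least $1$ is PPAD-hard. Indeed, a normalized solution is a symmetric Nash
equilibrium of the symmetric game with cost matrix $A$. Finding one is PPAD-hard
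by \citet{chen} and the symmetrization of \citet{gale}.
\item[(F4)] PLS is closed under Turing reductions, see \citet{buss}.
\end{itemize}

Finally, we recall the PCP theorem. A \emph{constraint system} $\Psi$ of arity
$r$ has a finite set $V$ of Boolean variables and constraints $i=1,\ldots,N$.
Constraint $i$ consists of variables $v_{i,1},\ldots,v_{i,r}$, possibly repeated,
and a nonempty set $B_i\subset\{0,1\}^r$. An assignment $\alpha\in\{0,1\}^V$
satisfies it if $(\alpha(v_{i,1}),\ldots,\alpha(v_{i,r}))\in B_i$.

\begin{theorem}[PCP theorem with witnesses]\label{thm:pcp}
There are an integer $r\ge2$, a rational $\gamma\in(0,1)$, and polynomial-time
algorithms which, for a given Boolean circuit $\Gamma$,
\begin{itemize}
\item[a)] construct a constraint system $\Psi$ of arity $r$,
\item[b)] map each input accepted by $\Gamma$ to an assignment that satisfies all
constraints of $\Psi$,
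\item[c)] map each assignment that violates at most a fraction $\gamma$ of the
constraints to an input accepted by $\Gamma$.
\end{itemize}
\end{theorem}

This known form follows from PCPs of proximity of polynomial size, also called
assignment testers, see \citet{bensasson} and \citet{dinur}. For a given circuit,
they provide a constraint system in its input variables and some auxiliary
variables. Accepted inputs extend in polynomial time to satisfying assignments.
An assignment that violates a small enough constant fraction of the constraints
has an input part within any prescribed constant relative distance of an accepted
input. Now fix a code that corrects a constant fraction of errors in polynomial
time, such as that of \citet{spielman}. Apply the construction to a circuit that
accepts exactly the encodings of the inputs accepted by $\Gamma$. Decoding then
gives c).

\section{Main results}\label{sec:main}

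Our hard instances have a very simple geometry.

\begin{definition}[One-parametric LPCC]
An LPCC is \emph{one-parametric} if it has the form
\begin{equation}\label{eq:onepar}
\min_{\tau\in\R,\ z\in\R^\kappa}\ f(\tau,z)\quad\mbox{s.\,t.}\quad
\tau\ge0,\quad 0\le z\perp Az+\tau q\ge0
\end{equation}
with a P-matrix $A$. Here, $F_1=z$ and $F_2=Az+\tau q$.
\end{definition}

The feasible set of (\ref{eq:onepar}) is the ray spanned by $(1,z^*)$, where $z^*$
solves $\mbox{LCP}(A,q)$. Whether the origin is a minimizer thus depends on $z^*$.
In contrast, multipliers need not say anything about $z^*$.

\begin{example}[Multipliers ignore the solution]\label{ex:ignore}
Let $F_{2,1}=z_1+z_2-\tau$ and $F_{2,2}=z_2-2\tau$, so that $z^*=(0,2)$. One might
try to learn whether $z_1^*\ge\frac12$ from the objective $f=2z_1-\tau$. The answer
is no, and $(1,z^*)$ is a descent direction. Yet
\[
f=\tau+2F_{2,1}-2F_{1,2},
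\]
so the origin is M-stationary. This multiplier comes from the infeasible
complementary basis given by $F_{2,1}=F_{1,2}=0$. \qed
\end{example}

We shall add complementarity constraints that exclude such uninformative
multipliers. It is convenient to describe them as networks.

\begin{definition}[Networks and slopes]
A \emph{network} $\Phi$ with input $x$ is a sequence of gates
\[
y_l=\max\{0,u_l\},\quad l=1,\ldots,\nu,
\]
where $u_l$ is a rational linear form in $x,y_1,\ldots,y_{l-1}$. Its outputs are
rational linear forms in $(x,y)$, and their values are denoted by $\Phi(x)$. For a
\emph{slope vector} $s\in[0,1]^\nu$, we denote by $\Phi_s$ the linear map obtained
by replacing each gate by $y_l=s_lu_l$.
\end{definition}

Networks are positively homogeneous, and passing to $\Phi_s$ commutes with
composition. Maxima and minima are always implemented by iterating
\[
\max\{a,b\}=a+\max\{0,b-a\},\qquad \min\{a,b\}=a-\max\{0,a-b\}.
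\]
Hence, \emph{under any slope vector, each maximum and each minimum becomes a convex
combination of its arguments}. The weights depend only on the slopes.

Let $P$ be an LPCC and let $\Phi:\R^n\to\R$ be a network. We obtain the LPCC
$P[\Phi]$ by adding the variables $y$ and the pairs
\[
0\le y_l\perp y_l-u_l\ge0,\quad l=1,\ldots,\nu,
\]
and by adding the output form to the objective. These pairs are equivalent to the
gate equations. So $P[\Phi]$ amounts to minimizing $f+\Phi$ over $M$.

\begin{lemma}[Multipliers give slopes]\label{lem:slopes}
From a C-multiplier of $P[\Phi]$ one can compute a slope vector $s$ with the
following property. The components of the multiplier that belong to the
constraints of $P$ satisfy (\ref{eq:mult}) with $f+\Phi_s$ in place of $f$.
\end{lemma}
\begin{proof}
Let $(a_l,b_l)$ be the multipliers of the pair $(y_l,y_l-u_l)$. Put
$s_l=b_l/(a_l+b_l)$, and $s_l=0$ if both vanish. Since $a_lb_l\ge0$, we have
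$s_l\in[0,1]$. The multiplier identity of $P[\Phi]$ holds for all $(x,y)$. Substitute
$y_l=s_lu_l$ recursively. The objective becomes $f+\Phi_s$, and the term of gate $l$
becomes $\left((a_l+b_l)s_l-b_l\right)u_l=0$.
\end{proof}

We have no control over the slopes in Lemma~\ref{lem:slopes}. The next result is
the key step. It provides a network that transmits satisfying assignments without
loss, but damps every signal unless the slopes themselves encode a nearly
satisfying assignment. For a constraint system with variables $V$, put
$Z=V\times\{0,1\}$. For an assignment $\alpha$, let $e_\alpha\in\R^Z$ have the entry
$1$ at $(v,b)$ if $\alpha(v)=b$, and $0$ otherwise.

\begin{proposition}[Filter]\label{prop:filter}
Let $r$ and $\gamma$ be as in Theorem~\ref{thm:pcp}. Given a constraint system
$\Psi$ of arity $r$, one can construct in polynomial time a network
$H:\R^Z\to\R^Z$ with the following properties.
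\begin{itemize}
\item[a)] If $\alpha$ satisfies all constraints of $\Psi$, then
$H(e_\alpha)=e_\alpha$.
\item[b)] Given a rational slope vector $s$, one can in polynomial time either find
an assignment that violates at most a fraction $\gamma$ of the constraints, or
conclude that
\[
\|H_s(w)\|_\infty\le\tfrac12\|w\|_\infty\quad\mbox{for all }w\in\R^Z.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $\vartheta=\sqrt{1-\gamma/r}$, and fix an integer $k$ with
$\vartheta^k\le\frac14$. Note that $k$ is an absolute constant.

\medskip\noindent\emph{Step 1: the test.} Define the network $T:\R^Z\to\R$ by
\[
T(w)=\frac1N\sum_{i=1}^N\ \max_{b\in B_i}\ \frac1r\sum_{l=1}^r w(v_{i,l},b_l).
\]
If $\alpha$ satisfies $\Psi$, then $T(e_\alpha)=1$. If $\alpha$ violates a fraction
$\gamma'$ of the constraints, then $T(e_\alpha)\le1-\gamma'/r$.

Let $\pi(v)$ be the fraction of the $Nr$ pairs $(i,l)$ with $v_{i,l}=v$. Under a
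slope vector $s$, the maxima become convex combinations. Therefore $T_s\le T$ and
\[
T_s(w)=\sum_{(v,b)\in Z}\pi(v)\,p(v,b)\,w(v,b),
\]
where $p\ge0$ and $p(v,0)+p(v,1)=1$. The numbers $p(v,b)$ can be computed from $s$.
Call $s$ \emph{revealing} if
\[
\sum_{(v,b)\in Z}\pi(v)\,p(v,b)^2>1-\gamma/r.
\]
In this case, choose $\alpha(v)$ so as to maximize $p(v,\cdot)$. Then
\[
T(e_\alpha)\ge T_s(e_\alpha)=\sum_{v}\pi(v)\,p(v,\alpha(v))
\ge\sum_{(v,b)}\pi(v)\,p(v,b)^2>1-\gamma/r.
\]
So $\alpha$ violates less than a fraction $\gamma$ of the constraints. If $s$ is not
revealing, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:test}
T_s(w)^2\le\vartheta^2\sum_{(v,b)\in Z}\pi(v)\,w(v,b)^2
\quad\mbox{for all }w\in\R^Z.
\end{equation}

\medskip\noindent\emph{Step 2: repeating the test.} For an array $W:Z^h\to\R$ of
order $h\ge0$, put
\[
\|W\|^2=\sum_{v\in V^h}\pi(v_1)\cdots\pi(v_h)\sum_{b\in\{0,1\}^h}W(v,b)^2.
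\]
For $h=0$, this norm is the absolute value. For $h\ge1$, fix the first $h-1$
arguments of $W$ and apply $T$ to the remaining vector in $\R^Z$. Use a separate
copy of $T$ for each choice of these arguments. The result is an array of order
$h-1$. If no copy has revealing slopes, then summing (\ref{eq:test}) shows that the
linearized operation multiplies the norm by at most $\vartheta$.

Next, let $\alpha$ satisfy $\Psi$ and let $\lambda\ge0$. In the array
$\lambda e_\alpha^{\otimes h}$, every vector to which $T$ is applied is a nonnegative
multiple of $e_\alpha$. So the true operation returns
$\lambda e_\alpha^{\otimes(h-1)}$.

Performing the operation $k$ times gives a network $U$ from arrays of order $k$ to
$\R$ with
\begin{equation}\label{eq:U}
U\left(\lambda e_\alpha^{\otimes k}\right)=\lambda,\qquad
|U_s(W)|\le\tfrac14\|W\|.
\end{equation}
The inequality holds for all $W$, provided that no copy of $T$ has revealing slopes.

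\medskip\noindent\emph{Step 3: changing the norm.} For $S\subset\{1,\ldots,k\}$ and
$b\in\{0,1\}^k$, put $\chi_S(b)=\prod_{l\in S}(-1)^{b_l}$. For
$Y\in\R^{\{0,1\}^k}$, define
\[
X_S=\max_{b:\,\chi_S(b)=1}Y_b\ -\max_{b:\,\chi_S(b)=-1}Y_b,\qquad
E(Y)_b=2^{-k}\sum_S\chi_S(b)\,X_S,
\]
where the second maximum is omitted for $S=\emptyset$. Suppose $Y$ is $\lambda\ge0$
times the unit vector at $b^*$. Then $X_S=\lambda\chi_S(b^*)$, and the orthogonality
of the characters yields $E(Y)=Y$. Under any slope vector and for any $Y$, we have
$|X_S|\le2\|Y\|_\infty$. Parseval's identity gives
\begin{equation}\label{eq:E}
\sum_bE_s(Y)_b^2=2^{-k}\sum_SX_S^2\le4\|Y\|_\infty^2.
\end{equation}
It is essential that the constant in (\ref{eq:E}) does not depend on $k$.

\medskip\noindent\emph{Step 4: assembly.} We define each output $H(w)(o)$, $o\in Z$,
separately. For $v\in V^k$ and $b\in\{0,1\}^k$, put
\[
Y^{o,v}_b=\min\{w(o),w(v_1,b_1),\ldots,w(v_k,b_k)\},\qquad
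W^o(v,\cdot)=E\left(Y^{o,v}\right),
\]
and set $H(w)(o)=U(W^o)$. Since $k$ is constant, $H$ has polynomial size.

Let $w=e_\alpha$ with $\alpha$ satisfying $\Psi$. Then $Y^{o,v}$ is $e_\alpha(o)$
times the unit vector at $(\alpha(v_1),\ldots,\alpha(v_k))$, and $E$ leaves it
unchanged. Thus $W^o=e_\alpha(o)\,e_\alpha^{\otimes k}$, and a) follows from
(\ref{eq:U}).

For b), inspect all copies of $T$. If one has revealing slopes, Step 1 provides the
assignment. Otherwise, consider the linearized network with any input $w$. We have
$|Y^{o,v}_b|\le\|w\|_\infty$. Since $\pi$ is a probability vector, (\ref{eq:E})
gives $\|W^o\|\le2\|w\|_\infty$. By (\ref{eq:U}), we obtain
$|H_s(w)(o)|\le\frac12\|w\|_\infty$.
\end{proof}

With the filter we can raise the objective along descent directions in such a way
that only informative multipliers notice the change.

\begin{proposition}[Hidden penalty]\label{prop:penalty}
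Fix a sign rule $\cR$. Given an LPCC $P$ and a Boolean circuit $\Gamma$ with $\kappa$
inputs, one can construct in polynomial time a network $\Phi:\R^n\to\R$ with the
following properties.
\begin{itemize}
\item[a)] If $\Gamma$ accepts all descent branches of $P$, then
$f(x)+\Phi(x)\ge|f(x)|$ for all $x\in M$.
\item[b)] From any rational $\cR$-multiplier of $P[\Phi]$ one can compute in
polynomial time either an $\cR$-multiplier of $P$ or an input accepted by $\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose a rational $\delta>0$ of polynomial size such that Lemma~\ref{lem:round}
applies with tolerance $\delta$ to all systems of the following two kinds:
\begin{itemize}
\item[(I)] $x\in M_\beta$ and $f(x)\le-1$, for a branch $\beta$;
\item[(II)] equation (\ref{eq:mult}), $\mu\ge0$, and each pair
$(\varrho_{1,j},\varrho_{2,j})$ in a prescribed polyhedral piece of $\cR$.
\end{itemize}
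Let $\Psi$ be the constraint system of $\Gamma$ from Theorem~\ref{thm:pcp}, and let
$H$ be its filter.

\medskip\noindent\emph{Construction.} Put $\sigma=-f(x)$ and
$\delta'=\delta/(\kappa+1)$. For each $h=0,\ldots,\kappa$ we build a network $G^h$.
It first computes
\[
\beta_j=\max\{0,d_j\}-\max\{0,d_j-\sigma\},\qquad
d_j=F_{1,j}(x)/\delta'-h\sigma,\qquad j=1,\ldots,\kappa.
\]
It then feeds $\beta$ into a Boolean circuit for the map
$\beta\mapsto e_{\alpha(\beta)}$, where $\alpha(\beta)$ is the assignment from
Theorem~\ref{thm:pcp}\,b). In this circuit, AND is implemented as the minimum, NOT
as $a\mapsto\sigma-a$, and the constants as $0$ and $\sigma$.

Under any slope vector, every gate satisfies $|y_l|\le|u_l|$. Replacing all
coefficients by their absolute values, we can thus compute a number $K$ of polynomial
size with $\|G^h_s(x)\|_\infty\le K\|x\|_\infty$ for all $h$, $s$, and $x$. Let $D$ be
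the least positive integer with $4(\kappa+1)2^{-D}K\le\delta$. It is polynomially
bounded. Fix some $v_0\in V$, write $H^D$ for the composition of $D$ copies of $H$,
and put
\[
w^h=H^D\left(G^h(x)\right),\qquad
\Phi(x)=2\sum_{h=0}^\kappa\max\left\{0,\,w^h(v_0,0)+w^h(v_0,1)\right\}.
\]

\medskip\noindent\emph{Proof of a).} Since $\Phi\ge0$, only $x\in M$ with $f(x)<0$
need attention. By homogeneity, assume $\sigma=1$. The $\kappa+1$ open intervals
$(h\delta',(h+1)\delta')$ are disjoint. So one of them contains none of the $\kappa$
numbers $F_{1,j}(x)$. For this $h$, the computed vector $\beta$ is binary. If
$\beta_j=1$, then $F_{1,j}(x)>0$ and hence $F_{2,j}(x)=0$. If $\beta_j=0$, then
$0\le F_{1,j}(x)\le h\delta'\le\delta$. Thus $x$ violates (I) by at most $\delta$.

By Lemma~\ref{lem:round}, $\beta$ is a descent branch, so $\Gamma$ accepts it.
Therefore $G^h(x)=e_{\alpha(\beta)}$, and $\alpha(\beta)$ satisfies $\Psi$.
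Proposition~\ref{prop:filter}\,a) gives $w^h=e_{\alpha(\beta)}$. Hence $\Phi(x)\ge2$,
as required.

\medskip\noindent\emph{Proof of b).} Since $\cR\subset\cR_C$, Lemma~\ref{lem:slopes}
provides a slope vector $s$. Apply Proposition~\ref{prop:filter}\,b) to each copy of
$H$. If some copy yields an assignment, then Theorem~\ref{thm:pcp}\,c) turns it into
an input accepted by $\Gamma$. Otherwise, every linearized copy has norm at most
$\frac12$, and
\[
|\Phi_s(x)|\le4(\kappa+1)2^{-D}K\|x\|_\infty\le\delta\|x\|_\infty
\quad\mbox{for all }x.
\]
So all coefficients of $\Phi_s$ are at most $\delta$ in absolute value. By
Lemma~\ref{lem:slopes}, the components of the multiplier that belong to $P$ violate a
known system of kind (II) by at most $\delta$. Lemma~\ref{lem:round} yields an
$\cR$-multiplier of $P$.
\end{proof}

Our first main result says that the promise of optimality has no computational value.

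\begin{theorem}[Optimality does not help]\label{thm:promise}
For every sign rule $\cR\ne\cR_S$, the problems $\Mult(\cR)$ and $\Test(\cR)$ reduce
to each other.
\end{theorem}
\begin{proof}
$\Mult(\cR)$ is a special case of $\Test(\cR)$. Conversely, let $P$ be any LPCC. By
Lemma~\ref{lem:branch}, we can construct in polynomial time a circuit $\Gamma$ that
accepts exactly the descent branches of $P$. By Proposition~\ref{prop:penalty}\,a),
the origin minimizes $P[\Phi]$. By part b), an $\cR$-multiplier of $P[\Phi]$ yields an
$\cR$-multiplier of $P$ or a descent branch. In the latter case,
Lemma~\ref{lem:branch} gives a descent direction.
\end{proof}

The second main result determines the complexity in the one-parametric case. It
covers the computation of multipliers as well as a mere decision problem.

\begin{theorem}[Equivalence to P-LCP]\label{thm:plcp}
The following problems are equivalent under polynomial-time Turing reductions.
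\begin{itemize}
\item[(i)] P-LCP.
\item[(ii)] Given a one-parametric LPCC whose unique minimizer is the origin, find a
C-multiplier.
\item[(iii)] Given such an LPCC, find an M-multiplier.
\item[(iv)] Given a one-parametric LPCC for which the origin either is the unique
minimizer or is not C-stationary, decide which case holds.
\end{itemize}
For the equivalence of (i), (ii), and (iii), a single instance suffices in each
direction.
\end{theorem}

\begin{proof}
Let $(A,q)$ be an instance of P-LCP with solution $z^*$. Let $P$ be the problem
(\ref{eq:onepar}) with $f=-\tau$. We begin with two observations.

First, $P$ has no C-multiplier. Indeed, the coefficients of $z$ in (\ref{eq:mult})
give $\varrho_1=-A^T\varrho_2$. The sign rule then says
$\varrho_{2,j}(A^T\varrho_2)_j\le0$ for all $j$. As $A$ is a P-matrix, $\varrho_2=0$.
The coefficient of $\tau$ now gives $\mu=-1$, a contradiction.

Second, $P[\Phi]$ is one-parametric for every network $\Phi$. Its matrix is block
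lower triangular, and the diagonal blocks are $A$ and a lower triangular matrix with
unit diagonal. Hence, all principal minors are positive. Moreover, if $\Gamma$ accepts
all descent branches, then the objective of $P[\Phi]$ is at least $\tau$ on the
feasible ray by Proposition~\ref{prop:penalty}\,a). The origin is then the unique
minimizer. Below, we use Proposition~\ref{prop:penalty} with $\cR=\cR_C$.

\medskip\noindent\emph{(i) reduces to (ii).} Let $\Gamma$ accept exactly the descent
branches of $P$. Then $P[\Phi]$ is an instance of (ii). Since $P$ has no C-multiplier,
every C-multiplier of $P[\Phi]$ yields a descent branch. Lemma~\ref{lem:branch} gives
a descent direction $(\tau,z)$, and $z^*=z/\tau$.

\medskip\noindent\emph{(ii) reduces to (iii).} This follows from $\cR_M\subset\cR_C$.

\medskip\noindent\emph{(iii) reduces to (i).} Given (\ref{eq:onepar}) with any $f$,
compute $z^*$. For each $j$, choose one of $F_{1,j},F_{2,j}$ that vanishes at
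$(1,z^*)$. The principal minors of $A$ are nonzero, so the chosen forms and $\tau$ are
a basis of the linear forms on $\R^{1+\kappa}$. Expand $f$ in this basis. The
coefficient of $\tau$ is $f(1,z^*)$, and each pair has a vanishing multiplier. So we
obtain an M-multiplier whenever $f(1,z^*)\ge0$.

\medskip\noindent\emph{(iv) reduces to (i).} The origin is the unique minimizer if and
only if $f(1,z^*)>0$. By the previous paragraph, it is then C-stationary.

\medskip\noindent\emph{(i) reduces to (iv).} Fix $j$, and let $\Gamma$ act as follows.
On input $\beta$, it runs the algorithm of Lemma~\ref{lem:branch} for $P$. It accepts
if and only if this returns a descent direction with $z_j>0$. All descent directions
are positive multiples of $(1,z^*)$. If $z_j^*>0$, then $\Gamma$ accepts all descent
branches, and the origin is the unique minimizer of $P[\Phi]$. If $z_j^*=0$, then
$\Gamma$ accepts nothing. By Proposition~\ref{prop:penalty}\,b), the problem $P[\Phi]$
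then has no C-multiplier. Thus, $\kappa$ instances of (iv) determine the support $J$
of $z^*$, and $z^*_J=-A_{JJ}^{-1}q_J$.
\end{proof}

One-parametric LPCCs violate MPCC-MFCQ if $\kappa\ge2$. The next lemma shows that this
is not the source of the difficulty.

\begin{lemma}[Enforcing MPCC-MFCQ]\label{lem:mfcq}
Every LPCC $P$ can be transformed in polynomial time into an LPCC $P'$ that satisfies
MPCC-MFCQ and has the following properties. If the origin is a minimizer, or the unique
minimizer, of $P$, then the same holds for $P'$. Every multiplier of $P'$ yields a
multiplier of $P$ with the same $\varrho$.
\end{lemma}
\begin{proof}
Let $K$ be a number of polynomial size that bounds the $\ell_1$-norms of all multipliers
from Lemma~\ref{lem:branch}. Define $P'$ in the variables $(x,u,v,w)$ by
\[
\min\ f(x)+(K+1)w\quad\mbox{s.\,t.}\quad
\begin{array}[t]{l}
g(x)\ge-w\one,\quad 0\le u\perp v\ge0,\\
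-w\one\le u-F_1(x)\le w\one,\quad -w\one\le v-F_2(x)\le w\one.
\end{array}
\]
The direction $(0,0,0,1)$ verifies MPCC-MFCQ. Substituting $u=F_1(x)$, $v=F_2(x)$,
$w=0$ into the multiplier identity of $P'$ gives (\ref{eq:mult}) with the same
$\varrho$.

Let the origin minimize $P$, and let $(x,u,v,w)$ be feasible, so that $w\ge0$. Choose
$\beta$ with $u_j=0$ if $\beta_j=0$ and $v_j=0$ if $\beta_j=1$. The multiplier
$(\mu^\beta,\varrho^\beta)$ gives
\[
f(x)\ge u^T\varrho_1^\beta+v^T\varrho_2^\beta-Kw\ge-Kw.
\]
So the objective of $P'$ is at least $w$. If it vanishes, then $w=0$, $u=F_1(x)$,
$v=F_2(x)$, and $x$ minimizes $P$.
\end{proof}

\begin{corollary}[No tractable condition implies C-stationarity]\label{cor:nocondition}
Consider any property of LPCCs that holds whenever the origin is the unique minimizer,
and that implies C-stationarity of the origin. If it can be decided in polynomial time
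for all LPCCs satisfying MPCC-MFCQ, then P-LCP is solvable in polynomial time. The same
conclusion holds if a C-multiplier can be computed in polynomial time for all LPCCs
that satisfy MPCC-MFCQ and have the origin as their unique minimizer.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:mfcq}, such an algorithm solves problem (iv) or problem (ii) of
Theorem~\ref{thm:plcp}, respectively.
\end{proof}

The first statement of Corollary~\ref{cor:nocondition} is not restricted to sign rules.
It also covers conditions that use several multipliers, critical directions, or
approximating sequences. Theorem~\ref{thm:plcp} has a similar consequence for linear
complementarity problems.

\begin{corollary}[No tractable class between P and Q]\label{cor:PQ}
Suppose a class of rational square matrices contains all P-matrices, consists of
Q-matrices, and can be recognized in polynomial time. Then P-LCP is solvable in
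polynomial time.
\end{corollary}
\begin{proof}
Take an instance (\ref{eq:onepar}) of problem (iv). Let $B$ be the matrix of the linear
map
\[
(\tau,z)\mapsto\left(-f(\tau,z),\,Az+\tau q\right).
\]
Any solution of $\mbox{LCP}(B,(-1,0,\ldots,0))$ is feasible for (\ref{eq:onepar}) and
has $f\le-1$. So, if the origin is a minimizer, then $B$ is not a Q-matrix.

Now suppose that $B$ is not a P-matrix. Then there is $(\lambda,\varrho_2)\ne0$ such
that $(\mu,\varrho_1)=-B^T(\lambda,\varrho_2)$ satisfies $\lambda\mu\ge0$ and
$\varrho_{1,j}\varrho_{2,j}\ge0$ for all $j$. By the definition of $B$,
\[
\lambda f=\mu\tau+\varrho_1^Tz+\varrho_2^T(Az+\tau q).
\]
If $\lambda=0$, then $\varrho_1=-A^T\varrho_2$, which forces $\varrho_2=0$ because $A$
is a P-matrix. Hence $\lambda\ne0$, and division by $\lambda$ gives a C-multiplier. So,
if the origin is not C-stationary, then $B$ is a P-matrix. Membership of $B$ in the
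given class therefore decides (iv).
\end{proof}

We turn to the second question of the introduction. Our third main result classifies
the sign rules.

\begin{theorem}[Dichotomy of sign rules]\label{thm:dichotomy}
Let $\cR\ne\cR_S$ be a sign rule.
\begin{itemize}
\item[a)] If $\cR_M\subset\cR$, then $\Mult(\cR)$ and $\Test(\cR)$ are in CLS, and P-LCP
reduces to both.
\item[b)] If $\cR_M\not\subset\cR$, then $\Mult(\cR)$ and $\Test(\cR)$ are PPAD-complete.
\end{itemize}
Both lower bounds hold already for LPCCs that satisfy MPCC-MFCQ.
\end{theorem}

\begin{proof}
The lower bound in a) follows from Theorem~\ref{thm:plcp}, Lemma~\ref{lem:mfcq}, and
$\cR\subset\cR_C$. In view of (F1), three claims remain.

\medskip\noindent\emph{Claim 1: $\Test(\cR_M)$ is in PLS.} We perform local search on
the branches of the disjunctive regularization $\mbox{D}(1)$. For
$\beta\in\{0,1\}^\kappa$, let $c(\beta)\in[-\infty,0]$ be the value of
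\begin{equation}\label{eq:branchD}
\min_x\ f(x)\quad\mbox{s.\,t.}\quad g(x)\ge0,\quad F_1(x)\ge0,\quad F_2(x)\ge0,\quad
F_{1+\beta_j,j}(x)\le1,\ j=1,\ldots,\kappa.
\end{equation}
If $c(\beta)=-\infty$, then $\beta$ gets no neighbor. Otherwise, compute a solution $x$
of (\ref{eq:branchD}). Let the only neighbor $\beta'$ of $\beta$ select a smaller one of
$F_{1,j}(x),F_{2,j}(x)$ for each $j$. Then $x$ is feasible for $\beta'$. The finite costs
have polynomial size, so this defines a problem in PLS.

Let $\beta$ be a local minimum. If $c(\beta)=-\infty$, then $\beta$ is a descent branch,
because $M_\beta$ is the recession cone of (\ref{eq:branchD}). Otherwise, $x$ also solves
(\ref{eq:branchD}) for $\beta'$. Compute Karush-Kuhn-Tucker multipliers at $x$, and add
up the terms that belong to the same form. This gives (\ref{eq:mult}).

Consider a pair $j$. If its upper bound has a zero multiplier, then
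$\varrho_{1,j},\varrho_{2,j}\ge0$. If this multiplier is positive, then the smaller of
$F_{1,j}(x),F_{2,j}(x)$ equals $1$. Both nonnegativity constraints are then inactive, so
one of $\varrho_{1,j},\varrho_{2,j}$ vanishes. We have found an M-multiplier.

\medskip\noindent\emph{Claim 2: $\Test(\cR)$ is in PPAD.} Since $\cR\ne\cR_S$, there is
a rational $p\in\R_+^2\setminus\{0\}$ with $-p\in\cR$. The whole line $\R p$ lies in
$\cR$. Let $\psi(a,b)$ be the projection of $p_1b-p_2a$ onto the interval
$[-\zeta,\zeta]$, where $\zeta=\max\{0,-a,-b\}$. The function $\psi$ is Lipschitz
continuous. It satisfies
\begin{equation}\label{eq:psi}
\psi(a,b)\ge0\mbox{ if }b\ge0,\qquad
\psi(a,b)\le0\mbox{ if }a\ge0,\qquad
|\psi(a,b)|=\min\{|p_1b-p_2a|,\zeta\}.
\end{equation}
Take $(\mu^\beta,\varrho^\beta)$ from Lemma~\ref{lem:branch}, and set it to zero for
descent branches. For $\theta\in[0,1]^\kappa$, define
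\[
(\mu(\theta),\varrho(\theta))=\int_0^1
\left(\mu^{\beta(\theta,t)},\varrho^{\beta(\theta,t)}\right)dt,
\]
where $\beta_j(\theta,t)=1$ if $\theta_j>t$, and $\beta_j(\theta,t)=0$ otherwise. This is
a convex combination over at most $\kappa+1$ branches. It can be evaluated in polynomial
time. If $\theta$ changes by $\eta$ in the maximum norm, the integrand changes on a set
of measure at most $\kappa\eta$. Hence, the functions
\[
\psi_j(\theta)=\psi\left(\varrho_{1,j}(\theta),\varrho_{2,j}(\theta)\right)
\]
have a common Lipschitz constant $L$ of polynomial size. By Lemma~\ref{lem:branch} and
(\ref{eq:psi}), we have $\psi_j\ge0$ on the face $\theta_j=0$ and $\psi_j\le0$ on the
face $\theta_j=1$.

Consider the self-map of the cube whose $j$-th component is the projection of
$\theta_j+\psi_j(\theta)$ onto $[0,1]$. By (F2), finding a point $\theta$ that is moved
by at most $\eta$ is in PPAD. Such a point has $|\psi_j(\theta)|\le(1+L)\eta$ for all
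$j$. This is clear if $\theta_j+\psi_j(\theta)\in[0,1]$. If
$\theta_j+\psi_j(\theta)<0$, then $\theta_j\le\eta$ and thus
$-L\eta\le\psi_j(\theta)<0$. The remaining case is symmetric.

If one of the branches involved in $\varrho(\theta)$ is a descent branch, we are done.
Otherwise, $(\mu(\theta),\varrho(\theta))$ is a multiplier. By (\ref{eq:psi}), each of
its pairs satisfies either the equation of $\R p$ or the inequalities of $\R^2_+$ up to
$(1+L)\eta$. For a sufficiently small $\eta$ of polynomial size, Lemma~\ref{lem:round}
yields an $\cR$-multiplier.

\medskip\noindent\emph{Claim 3: If $\cR_M\not\subset\cR$, then $\Mult(\cR)$ is
PPAD-hard.} After exchanging $F_1$ and $F_2$, we may assume $(-1,0)\notin\cR$. Since
$\cR$ is a closed cone, there is a constant $K$ such that $|a|\le K|b|$ for all
$(a,b)\in\cR\cap\R_-^2$. Let $A$ be a $\kappa\times\kappa$ matrix as in (F3). For
$\varepsilon>0$, consider the LPCC
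\begin{equation}\label{eq:nash}
\min_{u,v,w}\ \one^Tw-\one^Tu\quad\mbox{s.\,t.}\quad
w+\varepsilon v-A^Tu\ge0,\quad w\ge0,\quad 0\le u\perp v\ge0.
\end{equation}
The direction $(0,0,\one)$ verifies MPCC-MFCQ. At a feasible point, $u_j>0$ implies
$v_j=0$ and $w_j\ge(A^Tu)_j\ge u_j$. So $w\ge u$, and the origin is a minimizer.

Take an $\cR$-multiplier, and let $y\ge0$ be its part that belongs to the first group of
inequalities. The coefficients of $u$ and $v$ in (\ref{eq:mult}) give
\[
\varrho_1=Ay-\one,\qquad \varrho_2=-\varepsilon y,
\]
and those of $w$ give $y\le\one$. If $y_j=0$, then $\varrho_{1,j}\ge0$, because
$(-1,0)\notin\cR$. If $y_j>0$, then the pair $j$ lies in $\cR\cap\R^2_-$, so
$|\varrho_{1,j}|\le K\varepsilon$. Let $J$ be the support of $y$. Then $y$ violates the
system
\[
y\ge0,\quad Ay\ge\one,\quad y_j=0\mbox{ for }j\notin J,\quad (Ay)_j=1\mbox{ for }j\in J
\]
by at most $K\varepsilon$. This system does not involve $\varepsilon$. For a sufficiently
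small $\varepsilon$ of polynomial size, Lemma~\ref{lem:round} thus yields a solution of
$\mbox{LCP}(A,-\one)$. By (F3), the claim follows.
\end{proof}

For (\ref{eq:nash}), the choice $y=0$ gives an M-multiplier. So even the knowledge of a
minimizer together with an M-multiplier does not make the rules in b) any easier.
Combining Theorem~\ref{thm:dichotomy} with (F4), we obtain a characterization of
M-stationarity.

\begin{corollary}[Optimality of M-stationarity]\label{cor:M}
Assume that PPAD is not contained in PLS, and let $\cR\ne\cR_S$ be a sign rule. Then
$\Mult(\cR)$ can be solved in polynomial time with an oracle for PLS if and only if
$\cR_M\subset\cR$.
\end{corollary}

\section{Comparison to the existing literature}\label{sec:lit}

We first return to the disjunctive regularization. For an LPCC, every C- or M-stationary
point of $\mbox{D}(t)$ in the sense of \citet{laemmel} yields a C- or M-multiplier of the
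origin, respectively. Indeed, the gradients are constant, so their identification of the
multipliers applies without passing to a limit. Theorem~\ref{thm:plcp} shows that this
use of $\mbox{D}(t)$ cannot be replaced by a polynomial procedure, unless P-LCP is
polynomially solvable. Corollary~\ref{cor:M} limits what any other regularization can
achieve. If polynomially many local searches suffice to extract its multipliers, then it
cannot guarantee a sign rule sharper than that of $\mbox{D}(t)$, unless PPAD is contained
in PLS. These effects need the failure of MPCC-LICQ. Such failures occur in standard test
problems, among them the three instances without S-stationary points that are singled out
by \citet{laemmel}.

The upper bounds in Theorem~\ref{thm:dichotomy} are effective versions of known existence
proofs. \citet{benko} find M-multipliers or descent directions through a finite sequence
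of convex programs. \citet{harder1} derives M-stationarity from an extremal choice among
the branch multipliers. Claim 1 follows the same principle. \citet{harder2} proved that
sign rules sharper than M-stationarity are still necessary for optimality, by applying
the Poincar\'e-Miranda theorem to interpolated branch multipliers. Claim 2 adapts his
argument. A closely related notion is the piecewise M-stationarity of \citet{wang}.
Part b) of Theorem~\ref{thm:dichotomy} shows that, computationally, these sharper rules
have the full strength of Brouwer's theorem. This applies in particular to the rule
$\R^2_+\cup(\{0\}\times\R_-)$, which asks for an M-multiplier that is also a multiplier
of a prescribed branch.

The earlier lower bounds that we know of are of two kinds. The first concerns testing one
specific condition. The combinatorial nature of B-stationarity is well known, and
\citet{nurkanovic} certify it by solving linear programs with complementarity
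constraints. \citet{tian} prove that testing the usual stationarity concepts for
piecewise affine functions is intractable unless $\mathrm{P}=\mathrm{NP}$. Such results
leave room for a tractable condition between minimality and C-stationarity, and they do
not apply if minimality is promised. Theorem~\ref{thm:plcp} and
Corollary~\ref{cor:nocondition} address both points. Similarly, \citet{coxson} shows that
recognizing P-matrices is coNP-complete, whereas Corollary~\ref{cor:PQ} treats all
classes between the P- and the Q-matrices at once.

The second kind concerns finding a point. Karush-Kuhn-Tucker points of quadratic programs
are CLS-complete by \citet{fearnley2}. Approximate second order points of constrained
problems are PLS-complete by \citet{kontogiannis}. Local minimizers of linear bilevel
programs are NP-hard by \citet{prokopyev}. In our setting, the minimizer is given and
only its multipliers are missing. For ordinary nonlinear programs, that task is a linear
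program. P-LCP has recently also served as a benchmark for an equilibrium problem, see
\citet{anagnostides}.

Some ingredients of our proofs come from elsewhere. The passage from multipliers to
slopes is the backpropagation principle that is also used by \citet{fearnley2}. There,
the slope of a gate is free only near its kink, whereas here all slopes are free. Using
several thresholds for extracting bits goes back to \citet{daskalakis}. The weighted
Euclidean norm in Proposition~\ref{prop:filter} and its use on tensor powers are inspired
by the analysis of parallel repetition in \citet{dinursteurer}. We are not aware of an
earlier construction of the filter itself. Its size is a polynomial of very high degree,
so our reductions give no indication of the difficulty of practical instances.

Two questions remain open. Is $\Test(\cR_M)$ for general LPCCs complete for CLS, or does
it reduce to P-LCP as in the one-parametric case? And is it strictly harder than
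$\Test(\cR_C)$? By Theorem~\ref{thm:promise}, the answers do not change if the origin is
promised to be a minimizer.

\end{document}
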